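# Selective Buy-at-Bulk Network Design Within a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

In selective buy-at-bulk network design we choose $k$ of the given sources and buy enough cable capacity to carry their traffic to one sink. The graph is undirected, and the same cable types, priced per unit length, are offered on every edge. Awerbuch and Azar gave an $O(\log^2 n)$ approximation for this problem, and optimal tree embeddings improve their ratio to $O(\log n)$.

We give a constant-factor approximation for general graphs and any number of cable types. The algorithm is randomized and runs in expected polynomial time. It meets the quota in full and allows arbitrary demands and profits at the sources. The constant is large, and we do not optimize it.

## 1 Introduction

### 1.1 The basic problem

An oil company has more wells than it needs. It must deliver the output of $k$ of them to its refinery, and it may decide which ones. A wide pipe is cheaper per barrel than a narrow one, so a distant field whose wells can share a pipe may be a better choice than scattered wells nearby. The company wants to choose wells, routes and pipes at minimum total cost.

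Awerbuch and Azar [2] called this *selective network design*. Their main result is an $O(\log^2 n)$ approximation for it and for two companion problems. With the embeddings of Fakcharoenphol, Rao and Talwar [5], their ratio becomes $O(\log n)$. The three problems stand as follows.

- *Single-sink network design*, where every well must be connected, has a constant approximation [10].
- *Multi-sink network design*, where each well has its own refinery, has no $O(\log^{1/4-\epsilon} n)$ approximation unless $\mathrm{NP}\subseteq \mathrm{ZPTIME}(n^{\mathrm{polylog}\, n})$ [1].
- *Selective network design* contains both the single-sink problem and $k$-MST. To our knowledge, its best published ratio in general graphs is still $O(\log n)$.

### 1.2 The results in this paper

We remove the dependence on $n$ for the third problem.

**Theorem 1.1** *Selective network design with one sink, in an undirected graph with a common list of cable types, has a randomized $O(1)$-approximation algorithm. The wells may have arbitrary positive demands and nonnegative profits, with a quota on total profit. The algorithm runs in expected polynomial time and always meets the quota.*

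The constant does not depend on the graph, the cables, the demands or the quota. We also obtain a constant competitive ratio when the instance is known but the quota grows online. We claim no improvement for the multi-sink problem.

The proof rounds a linear program that selects each well $v$ to some extent $y_v$. We must serve $v$ with probability $\Omega(y_v)$, even when $y_v$ is small. The difficulty is that cables hang from other cables through many levels, so a constant loss at each level would compound.

We distinguish two cases. If the available cables hang from parts of the network that are present much more often than we need, we sample them, and the surplus absorbs the loss. Otherwise we buy deterministic trees, which lose no probability. One potential function bounds the routing cost in both cases.

### 1.3 Comparison with existing solutions

Guha, Meyerson and Munagala [10] gave the first constant ratio for the single-sink problem. Talwar [17] proved a constant integrality gap, and Goel and Post [8] found one tree that is good for all concave costs. These results take the set of wells as given. For $k$-MST, constant ratios are due to Blum, Ravi and Vempala [4] and Garg [6], among others.

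When fixed and per-unit prices may be unrelated on different edges, the selective problem is called buy-at-bulk $k$-Steiner tree. Ratios $O(\log^4 n)$ [11] and $O(\log^3 n)$ [13] are known for it. For that nonuniform model without selection, Gholami and Hajiaghayi [7] recently gave a logarithmic ratio. Our proof relies on uniform prices.

We borrow several ideas:

- Geometrically spaced cable types are standard [10, 17].
- Lemma 3.1 is a stopping-time decomposition in the spirit of Jones [12]. Paths that move steadily away from their start are also used in orienteering [3].
- Lemma 4.3 uses the moats and pruning of Goemans and Williamson [9], with time limits as in [15].
- Section 4.2 adapts the tour-and-shortcut argument of Khuller, Raghavachari and Young [14], which [8] also applies to buy-at-bulk.

## 2 Definitions and notations

The input is a connected undirected graph with nonnegative edge lengths, a sink $r$, wells located at vertices, and a quota $k$. Well $v$ has demand $w_v>0$ and profit $p_v\ge0$. Cable type $i$ has capacity $u_i>0$ and price $c_i>0$ per unit length. All numbers are rational, and $n$ counts vertices and wells.

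A solution chooses wells of total profit at least $k$ and one path from each of them to $r$. On every edge it installs cables that cover the demand routed there. The problem of [2] has $w_v=p_v=1$.

We work in the shortest-path metric $d$ and identify points at distance zero. Wells at $r$ are free, so we take them and reduce the quota. We assume that the remaining quota is positive and attainable. After scaling, distinct points are more than 48 apart. *Ring* $S$, for an integer $S$, consists of the wells with
$$5\cdot2^S<d(v,r)\le10\cdot2^S .$$

Let $C(x)$ be the least price per unit length of cables that cover demand $x$. Round both coordinates of each pair $(c_i,c_i/u_i)$ up to powers of 512, and discard duplicate and dominated pairs. This leaves *types* $(\sigma_i,\delta_i)$, $1\le i\le m$, with
$$\sigma_{i+1}\ge512\,\sigma_i,\qquad \delta_{i+1}\le\delta_i/512 .$$
Put $f(0)=0$ and $f(x)=\min_i(\sigma_i+\delta_ix)$ for $x>0$. The function $f$ is nondecreasing, concave and subadditive.

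**Observation 2.1** *$C(x)\le f(x)\le1024\,C(x)$, and a cover of price at most $f(x)$ is easy to find.*

**Proof:** Cables of type $i$ alone cover $x$ at price at most $c_i+xc_i/u_i$. If $i$ has the least price per unit capacity among the types in an optimal cover, both terms are at most $C(x)$. ∎

From now on an edge $e$ carrying flow $x$ costs $d(e)f(x)$, and OPT is the optimum for these costs.

A *network* is a multiset of typed edges, together with a walk to $r$ for each served well. An edge $e$ of type $i$ has fixed cost $\sigma_id(e)$ and *rent* $\delta_id(e)$. A network pays each fixed cost once, and pays $w_v$ times the rent along the walk of each served $v$.

Rerouting along a tree of least-rent paths turns a network into a tree solution of no greater cost. By subadditivity, mapping its edges back to paths of the input graph and removing loops costs nothing more. It therefore suffices to build networks, and we may assume that the optimum is a tree.

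**Observation 2.2** *Routing a set of wells to a point $x$ costs at least $\int_0^\infty f(D(\tau))\,d\tau$, where $D(\tau)$ is their demand at distance more than $\tau$ from $x$.*

**Proof:** The edges leaving the ball of radius $\tau$ carry at least $D(\tau)$. An edge $e$ leaves the ball for a range of radii of length at most $d(e)$. Apply subadditivity and integrate. ∎

## 3 The relaxation and its analysis

### 3.1 Chains

**Definition 3.1** *A* chain *of scale $t$ is a sequence of distinct points $x_0,\dots,x_q$ such that, with $h(x)=d(x_0,x)$,*
$$d(x_{j-1},x_j)\le2\big(h(x_j)-h(x_{j-1})\big)\quad(1\le j\le q),\qquad h(x_q)\le2^t .$$
*Its* start *is $a=x_0$. A chain of type $i$ has* price *$\varphi=\sigma_i2^t$ and* charge *$\lambda=\delta_i2^t$.*

Scales are nonnegative integers. A chain lies within $2^t$ of its start and has length at most $2^{t+1}$. A single point is a chain of every scale. Every charge is a power of two. The distance from a point to a chain is its distance to the nearest vertex of the chain.

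**Lemma 3.1** *For a walk $P$ of length $L$ there are chains with $\sum 2^t=O(L)$, each with $2^t\le4L$, that have the following property. If $s\ge0$ and a vertex $q$ of $P$ is farther than $2^s$ from both ends of $P$, then a chain of scale greater than $s$ passes within $2^s$ of $q$.*

**Proof:** Assume that consecutive vertices of $P$ are distinct. We split $P$ repeatedly. A subwalk $I$ from $x$ to $x'$ has a *chord* $c(I)=d(x,x')$, a reference point $a$, and a *progress* $\Delta(I)=d(a,x')-d(a,x)$. It is *good* if $\Delta(I)\ge c(I)/2$. To *restart* $I$ is to make $x$ its reference point, so that $\Delta(I)=c(I)$.

Begin by restarting $P$. While some $I$ has more than one edge, let $b(I)$ be the largest distance from a vertex of $I$ to $\{x,x'\}$, and split $I$ as follows.

1. If $b(I)\ge c(I)/3$, split at a vertex attaining $b(I)$. If both parts are good for the reference point of $I$, they inherit it. Otherwise restart both.
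2. If $b(I)<c(I)/3$, some edge goes from a vertex within $b(I)$ of $x$ to one within $b(I)$ of $x'$. Its length exceeds $c(I)/3$. Split $I$ into this edge and the parts before and after it, and restart them.

When a split restarts its parts and $b(I)>0$, output each new endpoint as a one-point chain, of least scale with $2^t\ge b(I)$.

Now take a restarted $I$ with $c(I)>0$. The minimal subwalks that hold its reference point by inheritance, or $I$ itself if there are none, are good and partition $I$. Their endpoints form a chain. Output it, with the least scale such that $2^t\ge2c(I)$.

An inheriting split of a subwalk $I'$ in this family has $b(I')\le 2c(I)$, because each part has chord at least $b(I')$ and progress at most $c(I)$. Thus every endpoint created by splitting any $I'$ with $b(I')>0$ lies on an output chain with $2^t\ge b(I')$.

Given $q$ and $s$, follow the subwalks containing $q$. Take the last one, $I'$, whose ends are both farther than $2^s$ from $q$. Then $b(I')>2^s$, and splitting $I'$ creates an endpoint within $2^s$ of $q$. This proves the covering property.

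It remains to bound the total. The sum of progress over the current subwalks never decreases, and lies between $0$ and $L$. In a restart of the first sort, let $c'$ be the chord of a part that is not good. Then $c'\ge b(I)\ge c(I)/3$, so the other chord is at most $4c'$. The total progress rises by at least $c'/2$, which pays for the new chains up to a constant. A restart of the second sort is paid for by the edge it isolates, and each edge is isolated once. ∎

We next replace an optimal tree by chains whose scales increase toward the sink. Let $X$ be its set of wells.

**Lemma 3.2** *There is a family of typed chains of total price $O(\mathrm{OPT})$, some of which have a parent in the family, with the following properties. Each $v\in X$, say in ring $S$, has a* route *$g_1,\dots,g_q$, where $g_{j+1}$ is the parent of $g_j$. Writing $t_j$ for the scale of $g_j$ and $t_0=0$:*

1. *$t_0<t_1<\dots<t_{q-1}<S\le t_q\le S+8$, and $d(v,g_j)\le10\cdot2^{t_{j-1}}$ for all $j$;*
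2. *$\sum_{v\in X}w_v\sum_j\lambda(g_j)=O(\mathrm{OPT})$;*
3. *each chain occurs in the routes of only $O(1)$ rings.*

**Proof:** Give each edge of the optimal tree the largest type attaining $f$ at its flow. Types do not decrease toward $r$. Let $T_i$ be the subtree formed by $r$ and the edges of type at least $i$, with $T_{m+1}=\{r\}$. Write $|T_i|$ for its length and put $\rho_i(x)=d(x,T_{i+1})$. Geometric summation gives
$$\sum_i\sigma_i|T_i|+\sum_{v\in X}w_v\sum_i\delta_i\rho_i(v)\le2\,\mathrm{OPT}.\tag{1}$$

*The chains.* Follow an Euler tour of $T_i$ from $r$ back to $r$. At the current vertex $x$ let $\rho=\rho_i(x)$. If $\rho=0$, move on. Otherwise cut off the longest subwalk from $x$ of length at most $\rho/2$, call it an *arc*, and continue from the next vertex. That vertex exists because the arc cannot reach $r$. The values $\rho$ of the arcs sum to at most $4|T_i|$.

Define the *height* $H$ of the arc by $4\rho\le2^H<8\rho$. Each of its vertices $x'$ satisfies
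$$2\rho_i(x')\le2^H<16\rho_i(x').\tag{2}$$
For each arc take:

- the chains of Lemma 3.1, with type $i$, whose scales are below $H$;
- two *caps*, which are its endpoints, with type $i$ and scale $H$;
- for $1\le l<i$, a *tower*, which is its first point, with type $i-l$ and scale $H+l$.

These have total price $O(\sigma_i\rho)$, so (1) bounds the price of the whole family. We also have:

$(*)$ For each vertex $x'$ of the arc and each $0\le s<H$, a chain of the first two sorts has scale greater than $s$ and passes within $2^s$ of $x'$.

*The parents.* A chain of the first sort with start $a$ and scale $t$ gets its parent from $(*)$, applied to $a$ and $t$.

Consider a cap or tower at $a$, of type $i$ and scale $t$. It satisfies $d(a,T_{i+1})\le2^t$. Let $x_{i+1}$ be the point of $T_{i+1}$ nearest to $a$, and let $x_{j+1}$ be the point of $T_{j+1}$ nearest to $x_j$. Take the first $j>i$ with
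$$\rho_j(x_j)\ge2^{t-(j-i-1)} .$$
Then $d(a,x_j)\le3\cdot2^t$. If no such $j$ exists, then $d(a,r)\le3\cdot2^t$, and we assign no parent.

Otherwise $x_j$ lies on an arc of $T_j$, whose height satisfies $H\ge t+1-(j-i-1)$ by (2). If $H>t$, take the parent from $(*)$, applied to $x_j$ and $t$. If $H\le t$, take this arc's tower of scale $t+1$. Its type is at least $i+1$, and it is within $2^t$ of $x_j$.

In every case the parent has larger scale and passes within $4\cdot2^t$ of $a$. The parent of a cap or tower also has larger type.

*The routes.* For $v\in X$ take the largest $i$ with $v\in T_i$. Obtain $g_1$ from $(*)$, applied to $v$ and $s=0$, and follow parents. Since $d(v,g_{j+1})\le d(v,g_j)+5\cdot2^{t_j}$, induction gives
$$d(v,g_j)\le10\cdot2^{t_{j-1}},\qquad d(v,a(g_j))\le6\cdot2^{t_j}.$$
If $g_j$ has no parent, then $d(v,r)\le9\cdot2^{t_j}$, so $t_j\ge S$. End the route at its first chain of scale at least $S$.

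To bound the charges, follow parents to the very end and break the sequence after each cap or tower. Each block is a single tower or lies in one arc, and the types of the blocks increase. The charges in block $l$ sum to at most twice its last charge $\lambda_l$.

If block $l+1$ is a tower, then $\lambda_{l+1}\le\lambda_l/256$. Otherwise let it have type $j$ and height $H$, and let $t$ be the last scale of block $l$. Since $d(v,x_j)\le9\cdot2^t$, (2) gives
$$2^H<16\big(\rho_j(v)+9\cdot2^t\big),\qquad\text{so}\qquad\lambda_{l+1}\le16\delta_j\rho_j(v)+\lambda_l/2 .\tag{3}$$
For the first block the same bounds hold without the terms in $t$ and $\lambda_l$. Hence $\sum_l\lambda_l\le32\sum_j\delta_j\rho_j(v)$, and (1) proves property 2.

On the route itself we have $t<S$ in (3), and $\rho_j(v)\le10\cdot2^S$. So its scales are at most $S+8$, which completes property 1.

Finally, a route chain with start $a$ and scale $t$ has $d(v,a)\le6\cdot2^t$ and $t\le S+8$. Therefore $2^S=\Theta(d(a,r)+2^t)$, which proves property 3. ∎

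### 3.2 The linear program

Fix a ring $S$ and a budget $\beta$. Let $W$ be the largest number with $2^Sf(W)\le\beta$. Only wells of the ring with $w_v\le W$ take part.

A *kind* $\kappa=(a,t,i,R)$ consists of a start, a scale $1\le t\le S+8$, a type and a *label*. The label $R$ is an integer power of $1+1/S$ with
$$\lambda(\kappa)=\delta_i2^t\le R\le\delta_12^{S+11}.$$
It represents the total charge from the chain to the sink. There are polynomially many kinds. From now on every chain carries a label, and so has a kind.

**Definition 3.2** *An* itinerary *is a sequence of kinds $\omega=(\kappa_0,\dots,\kappa_{S-1})$ with $t(\kappa_s)>s$. For $s+1<S$ we require $\kappa_{s+1}=\kappa_s$ if $t(\kappa_s)>s+1$, and $R(\kappa_{s+1})\le R(\kappa_s)-\lambda(\kappa_s)$ otherwise.*

Call a vertex of a chain *$s$-marked* if it is the first vertex with its value of $\lfloor h/2^s\rfloor$. Let $N_g(v,s)$ count the $s$-marked vertices of $g$ within $12\cdot2^s$ of $v$. Marked vertices have distinct values of $\lfloor h/2^s\rfloor$, and every vertex is within $2\cdot2^s$ of a marked one. Therefore
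$$N_g(v,s)\le25,\qquad\text{and}\qquad d(v,g)\le10\cdot2^s\ \Rightarrow\ N_g(v,s)\ge1 .\tag{4}$$

The program $\mathrm{LP}(S,\beta)$ has nonnegative variables $z_g$ for chains and $y_v(\omega)$ for itineraries. Write $y_v=\sum_\omega y_v(\omega)$. The program maximizes $\sum_vp_vy_v$ subject to $y_v\le1$, $\sum_vw_vy_v\le W$, and
$$\sum_{\omega:\,\kappa_s=\kappa}y_v(\omega)\le\sum_{g\text{ of kind }\kappa}N_g(v,s)z_g\qquad\text{for all }v,\ \kappa,\ s<S,\tag{5}$$
$$Z:=\sum_g\varphi(g)z_g+\sum_vw_v\sum_\omega R(\kappa_0)\,y_v(\omega)\le\beta .\tag{6}$$

**Theorem 3.3** *An optimal solution of $\mathrm{LP}(S,\beta)$ with polynomial support can be found in polynomial time. There are budgets $\beta_S$ of total $O(\mathrm{OPT})$ for which the values of the programs $\mathrm{LP}(S,\beta_S)$ sum to at least $k$.*

**Proof:** The chains of one kind are the paths from $a$ in an acyclic graph on the points within $2^t$ of $a$. Whether a vertex is marked depends only on the edge entering it, and the start is always marked. So $N_g(v,s)$ is linear in the edges of $g$. Itineraries are paths in a layered graph on the pairs $(s,\kappa)$. The program thus has a polynomial-size flow formulation, and path decomposition gives the first claim.

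For ring $S$, take the chains on its routes in Lemma 3.2. In decreasing order of scale, label each chain by its charge plus the label of its parent, rounded up to a power of $1+1/S$. Omit the parent's label if the scale is at least $S$. A route has at most $S$ chains, so its first label is at most 3 times its total charge. In particular, the labels are in range.

Set $z_g=1$ for these chains. Give each well of $X$ in the ring the itinerary whose $\kappa_s$ is the kind of $g_j$ for $t_{j-1}\le s<t_j$. Property 1 and (4) give (5). By properties 2 and 3, the resulting costs $Z_S$ sum to $O(\mathrm{OPT})$.

Let $W_S$ be the demand of $X$ in ring $S$. Apply Observation 2.2 over the disjoint intervals $[5\cdot2^{S-1},5\cdot2^S)$ to get $\sum_S2^Sf(W_S)\le\mathrm{OPT}$. Take $\beta_S=\max\{Z_S,2^Sf(W_S)\}$. ∎

## 4 Rounding the relaxation

**Theorem 4.1** *Suppose $(y,z)$ satisfies (5), each $y_v$ is a power of two that is at most 1, and every positive $y_v(\omega)$ is at least $\mu$. In expected time polynomial in the size of the instance and solution and in $1/\mu$, we can construct a procedure that samples networks within the same time bound. With probability at least $1/2$ the construction succeeds, and then:*

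1. *the expected cost of the sampled network is $O(Z)$;*
2. *each well $v$ is served with probability between $y_v/2$ and $3y_v$, and with probability 1 if $y_v=1$.*

This section proves the theorem. We regard $y_v(\cdot)$ as a mass distribution, and may split the mass of an itinerary when choosing a part of it. We discard kinds that occur in no itinerary of positive mass. Fix
$$\epsilon=2^{-13},\qquad\eta=2^{-10},\qquad M=2^{33}.$$

### 4.1 Nodes, potentials and sponsors

Define the *level* of an itinerary at scale $s$ by $\ell_s=R(\kappa_s)-\epsilon\delta(\kappa_s)2^s$ for $s<S$, and $\ell_s=0$ for $s\ge S$. For $s<S$ and $\kappa=\kappa_s$, Definition 3.2 gives
$$\ell_s-\ell_{s+1}\ge\epsilon\delta(\kappa)2^s,\qquad R(\kappa)-\tfrac\epsilon2\lambda(\kappa)\le\ell_s\le R(\kappa),\qquad\ell_{t(\kappa)}\le R(\kappa)-\lambda(\kappa).\tag{7}$$

Let $\theta_0$ be the largest power of two that is at most $\mu$. A *class* is a power of two in $[\theta_0,1]$. A *node* is a triple $\nu=(v,s,\theta)$ with $0\le s\le S+8$ and a class $\theta\le y_v$. It is *terminal* if $s\ge S$.

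A node asks for an *access point*: a point within $48\cdot2^s$ of $v$ that is connected to $r$ by purchased edges. We want to supply one with probability about $\theta$. A terminal node can use $r$ itself.

Let $Q_{v,s}(\alpha)$ be the least $R$ such that $v$ has mass at least $\alpha$ on itineraries with $\ell_s\le R$. The *potential* of a node is
$$\Phi(v,s,\theta)=M\int_0^13x^2\,Q_{v,s}(x\theta)\,dx .$$
This is $M$ times the expected largest level among three independent draws from the lowest $\theta$ mass, ordered by $\ell_s$.

**Observation 4.1** *The potential has the following properties.*

1. *$\Phi(v,s,\theta)\le MQ_{v,s}(\theta)$. If $\theta=\theta_0$, then $\Phi(v,s,\theta)=MQ_{v,s}(\theta/2)$.*
2. *If $\theta>\theta_0$, then $\Phi(v,s,\theta)\ge\frac78MQ_{v,s}(\theta/2)+\frac18\Phi(v,s,\theta/2)$.*
3. *Let $s<S$. If $\kappa_s$ has type at most $i$ on a part of mass $\theta/16$ of the lowest $\theta$ mass, then $\Phi(v,s,\theta)-\Phi(v,s+1,\theta)\ge256\,\delta_i2^s$.*

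**Proof:** The quantile function is nondecreasing and is constant on $(0,\theta_0]$, which gives the first claim. For the second, split the integral at $1/2$.

For the third, evaluate the same three draws at scale $s+1$. Their expected maximum, times $M$, is at least $\Phi(v,s+1,\theta)$. No level increases. With probability $16^{-3}$ all three draws lie in the given part, and then their maximum drops by at least $\epsilon\delta_i2^s$. Finally, $M\epsilon/16^3=256$. ∎

**Definition 4.1** *Let $\kappa=(a,t,i,R)$. Among the nodes $(v',t,\theta)$ with $d(v',a)\le7\cdot2^t$ and $Q_{v',t}(\theta)\le R$, choose one of largest class. It is the* plain sponsor *of $\kappa$, and its class is $\theta(\kappa)$. The* strong sponsor *and its class $\theta^*(\kappa)$ are defined in the same way, with $R-\lambda(\kappa)/2$ in place of $R$.*

If $v$ has positive mass on $\kappa_s=\kappa$, then (5) gives $d(v,a)\le12\cdot2^s+2^t\le7\cdot2^t$. So $v$ is near enough to be a sponsor, and by (7) both sponsors exist. Their potentials are at most $MR$ and $M(R-\lambda/2)$, respectively.

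**Lemma 4.2** *Fix $v$, $s<S$ and $\alpha>0$.*

1. *The itineraries of $v$ with $\theta(\kappa_s)\le\alpha$ have mass less than $2\alpha$.*
2. *For each $\Lambda$, those with $\lambda(\kappa_s)=\Lambda$ and $\theta^*(\kappa_s)\le\alpha$ have mass less than $4\alpha$.*

**Proof:** For the first set, take a kind $\kappa=\kappa_s$ of largest label $R$ occurring in it. Every itinerary in the set has $\ell_{t(\kappa)}\le\ell_s\le R$. By maximality of $\theta(\kappa)$, the set has mass less than $2\theta(\kappa)\le2\alpha$.

In the second set, let $t,R$ and $t',R'$ be the scales and labels of $\kappa_s$ in two itineraries $\omega$ and $\omega'$. Say that $\omega'$ *supports* $\omega$ if $\ell_t(\omega')\le R-\Lambda/2$. Suppose $t'\le t$.

- If $R'\le R+\Lambda/2$, then $\ell_t(\omega')\le R'-\Lambda\le R-\Lambda/2$.
- Otherwise $\ell_{t'}(\omega)\le R<R'-\Lambda/2$.

So in every pair, including a repeated itinerary, one member supports the other. By averaging, some $\omega$ is supported by at least half of the mass of the set. That half is less than $2\theta^*(\kappa_s(\omega))\le2\alpha$. ∎

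For a nonterminal node $(v,s,\theta)$, let $U$ be the lowest $\theta/2$ mass of $v$, ordered by $\ell_s$. The node is *open* if at least $\theta/4$ of $U$ has $\theta(\kappa_s)\ge8\theta$. Otherwise it is *closed*.

We will give every nonterminal node $\nu$ a probability distribution $(\pi_e)$ on *links*. A link $e$ has a target node $\nu_e$ and a *delay* $D_e>0$. It specifies how an access point for $\nu_e$ yields one for $\nu$, at additional rent at most $D_e$. We will ensure that
$$\sum_e\pi_e\big(D_e+\Phi(\nu_e)\big)\le\Phi(\nu).\tag{8}$$

### 4.2 Links from closed nodes

We first round a fractional cover of balls. In this lemma prices are measured in units of length.

**Lemma 4.3** *We are given paths $g$ with weights $z_g$ and prices $P_g\ge|g|$, and points $v_j$ with radii $\rho_j>0$. A path* qualifies *for $j$ if $P_g\ge\rho_j$ and $d(v_j,g)\le\rho_j$. Suppose the qualifying paths have total weight at least 1 for every $j$. In polynomial time we can find trees $T$ with prices $P_T\ge|T|$ such that $\sum P_T=O(\sum z_gP_g)$, and every $j$ has a tree with $P_T\ge\rho_j$ and $d(v_j,T)\le4\rho_j$.*

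**Proof:** Put $K=\sum z_gP_g$. Let $b_j\ge\rho_j$ be a weighted median price of the paths qualifying for $j$. Scan the indices in nondecreasing order of radius. Keep $j$ unless an already kept $j'$ has $d(v_j,v_{j'})\le4\rho_j$ and $b_{j'}\ge\rho_j$. It suffices to put each kept $v_j$ in a tree of price at least $b_j$.

*The kept radii.* Fix $g$, and consider the kept $j$ for which $g$ qualifies and $P_g\le b_j$. If $j'$ precedes $j$ among them, then $b_{j'}\ge P_g\ge\rho_j$, so $d(v_j,v_{j'})>4\rho_j$. Their nearest points on $g$ are therefore more than $\rho_j+\rho_{j'}$ apart. Ordering these points along $g$ shows that their radii sum to at most $P_g$. Each kept $j$ is counted by paths of weight at least $1/2$, so $\sum_{\text{kept}}\rho_j\le2K$.

*Growing moats.* Start with singleton components. At time $\tau$ a component is *active* if it contains a kept $v_j$ with $b_j>\tau$. Each active component loads every edge leaving it at unit rate. When the load of an edge between two components reaches its length, add the edge and merge them. Let $Y$ be the integral over time of the number of active components.

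For $\rho_j<\tau<b_j$, the component of $v_j$ contains every point within $\rho_j$ of $v_j$. It thus meets paths of weight at least $1/2$ whose prices exceed $\tau$. Each such path either has an edge leaving the component or lies inside it. Integrated over time and components, the first alternative contributes at most $|g|$ for path $g$, and the second at most $P_g$. Hence
$$Y\le\sum_{\text{kept}}\rho_j+4K\le6K .$$

*Pruning.* Repeatedly delete any edge that is the only remaining edge leaving a set that was once an inactive component. Contract the components existing at any time $\tau$. The surviving edges form a forest on them with no inactive leaf, so the active components have average degree at most 2. Integrating shows that the surviving length is at most $2Y$.

Price each resulting tree that contains a kept point at its length plus its largest $b_j$. Suppose $v_j$ and $v_{j'}$ share a component at a time $\tau<\min(b_j,b_{j'})$. If an edge of the path between them were deleted, the first such deletion would use a set containing exactly one of them. That set was a component no later than $\tau$, and so was active, a contradiction. Thus the maximizers of different trees lie in different components while both are active. The added terms therefore sum to at most $Y$. ∎

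Let $\nu=(v,s,\theta)$ be closed. By Lemma 4.2(1), more than $\theta/8$ of $U$ has
$$\theta/16<\theta(\kappa_s)<8\theta .\tag{9}$$
Give $\nu$ a median type $i$ of this part. Mass at least $\theta/16$ of it has type at most $i$. Writing $\nu^+=(v,s+1,\theta)$, Observation 4.1(3) gives
$$\mathrm{out}(\nu):=\Phi(\nu^+)+144\,\delta_i2^s\le\Phi(\nu)-\delta_i2^s.\tag{10}$$
Mass at least $\theta/16$ also has type at least $i$. By (4) and (5), chains of total weight at least $\theta/400$ pass within $12\cdot2^s$ of $v$, have scale greater than $s$ and type at least $i$, and have kinds satisfying (9).

Apply Lemma 4.3 to all closed nodes of class $\theta$ and type $i$, with radii $12\cdot2^s$. Use the chains of type at least $i$ whose kinds satisfy (9), with prices $6\cdot2^t$ and weights $400z_g/\theta$. Each node $\nu$ is assigned a tree of price at least $12\cdot2^s$, and a point $x_\nu$ of that tree within $48\cdot2^s$ of $v$.

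Consider one tree $T$. List its nodes along an Euler tour, beginning with a node of least $\mathrm{out}$ value. Declare this node an *exit*. As we walk along the tour, maintain the value
$$\mathrm{out}(\text{last exit})+\delta_i\cdot(\text{tour distance from that exit}).$$
On meeting a node $\nu$, declare it a new exit if the current value exceeds $\Phi(\nu)$.

If $\xi=(v',s',\theta)$ is the last exit at or before $\nu$, give $\nu$ a single link, to $\xi^+$. Its delay is
$$\delta_i\big(144\cdot2^{s'}+\text{tour distance from }x_\xi\text{ to }x_\nu\big).$$
The exit rule and (10) give (8).

Whenever $\xi^+$ receives an access point, we buy a type $i$ edge from it to $x_\xi$. This edge has length at most $(96+48)2^{s'}$. We also buy, with type $i$, the part of the tour from $x_\xi$ to the last node whose link was assigned through $\xi$. Each such node $\nu$ then uses $x_\nu$ as its access point.

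By (10), each exit of scale $s'$ after the first lowers the maintained value by at least $\delta_i2^{s'}$. The value never falls below its initial value, and its total increase is at most $2\delta_i|T|$. So the numbers $2^{s'}$ over all exits sum to at most $2|T|+P_T$. All possible purchases for $T$ thus have total length $O(P_T)$.

A chain satisfies (9) for $O(1)$ classes, and $\sum_{i\le i(g)}\sigma_i\le2\sigma_{i(g)}$. Summing over classes and types gives
$$\sum_{\text{exits }\xi}\theta(\xi)\cdot(\text{fixed cost of the purchase for }\xi)=O\Big(\sum_g\varphi(g)z_g\Big).\tag{11}$$

### 4.3 Links from open nodes

Each chain has a plain copy and a strong copy, attached to the corresponding sponsors of its kind. To *buy* a copy is to buy the chain and an edge from the sponsor's access point to the chain's start, both of the chain's type. The total length is at most $(48+7+2)2^t$. So the fixed cost is at most $57\varphi$, and the additional rent to any vertex of the chain is at most $57\lambda$.

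Let $\nu=(v,s,\theta)$ be open. Take a part of $U$ of mass $\theta/4$ with $\theta(\kappa_s)\ge8\theta$, and let $\Lambda$ be a median of its charges $\lambda(\kappa_s)$. We extract two parts from it.

- $U_1$ has mass $\theta/8$ and charges at most $\Lambda$.
- $U_2$ has mass $2^{-j}\theta/32$, charge exactly $2^j\Lambda$, and $\theta^*(\kappa_s)>2^{-j}\theta/128$, for some integer $j\ge0$.

To find $U_2$, note that mass at least $\theta/8$ has charge at least $\Lambda$. Charges are powers of two, so for some $j\ge0$ the charge $2^j\Lambda$ has mass at least $2^{-j}\theta/16$. Apply Lemma 4.2(2) with $\alpha=2^{-j}\theta/128$.

To *draw a chain* from a part, draw an itinerary in proportion to its mass. Then draw a chain $g$ of its kind $\kappa_s$ in proportion to $N_g(v,s)z_g$. The chain has a vertex within $12\cdot2^s$ of $v$, which can serve as the access point. The links of $\nu$ are as follows.

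- With probability $1/8$, if $\theta>\theta_0$, link to $(v,s,\theta/2)$ with delay $\Lambda$. This link reuses the access point of its target and buys nothing.
- With probability $\eta2^{-j}$, draw a chain from $U_2$. Link through its strong copy to its strong sponsor, with delay $57\lambda$.
- With the remaining probability, draw a chain from $U_1$. Link through its plain copy to its plain sponsor, with delay $57\lambda$.

Outcomes that use the same copy count as one link. The rare strong links save enough potential to pay for the delays of all the others.

**Lemma 4.4** *These links satisfy (8). Put $\bar\pi_e=2\pi_e\theta/\theta(\nu_e)$. Then $\sum_e\bar\pi_e\le1$, and a link through a copy of $g$ has $\bar\pi_e\le400z_g/\theta(\nu_e)$.*

**Proof:** Let $R_0=Q_{v,s}(\theta/2)$. By (7), every kind $\kappa_s$ occurring in $U$ has label at most $R_0+\epsilon\lambda/2$. Hence $D_e+\Phi(\nu_e)$ is at most
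$$MR_0+(57+M\epsilon/2)\Lambda$$
for a plain link. For a strong link it is at most
$$MR_0+(57+M\epsilon/2-M/2)\,2^j\Lambda\le MR_0-M2^j\Lambda/4 .$$
For $\theta>\theta_0$, the left side of (8) is therefore at most
$$\tfrac78MR_0+\tfrac18\Phi(v,s,\theta/2)+\big(57+M\epsilon/2-\eta M/4\big)\Lambda .$$
The last coefficient is negative, so Observation 4.1(2) gives (8). For $\theta=\theta_0$ the first two terms become $MR_0=\Phi(\nu)$.

The three sorts of links contribute at most $1/2$, $256\eta=1/4$ and $1/4$ to $\sum\bar\pi_e$.

By (4) and (5), a part of mass $A$ draws $g$ with probability at most $25z_g/A$. So $\pi_e\theta\le200z_g$ for a plain link, and $\pi_e\theta\le800\eta z_g$ for a strong link. ∎

### 4.4 Sampling the network

The links define a Markov chain on the nodes, which may have cycles. By (8) and positivity of the delays, it reaches a terminal node almost surely, and its expected total delay from $\nu$ is at most $\Phi(\nu)$. Let $F_\nu(\tau)$ be the probability that this total delay is at most $\tau$.

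We build the network in the opposite direction, outward from the terminal nodes. Let $\gamma>0$ be a rational number of which all delays are integer multiples. Choose a starting time uniformly among the multiples of $\gamma\theta_0/2$ in $[0,\gamma)$. Its only role is to ensure that no single arrival time has probability more than $\theta_0/2$.

Give every copy of a chain, and every link from an open node to its half class, an independent uniform number in $[0,1]$. A link of an open node is *live* if its number is at most $\bar\pi_e$. Links of closed nodes are always live. Each open node also has a *deadline*, possibly infinite, which we fix below. The process runs as follows.

- Each terminal node of class $\theta$ is *reached* at the starting time with probability $\theta$, independently.
- Any other node is reached at the earliest time of the form $D_e+(\text{time at which }\nu_e\text{ is reached})$ over its live links. An open node is not reached if this time is after its deadline.
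- When a sponsor of class $\theta$ is reached, buy each attached copy of a chain $g$ whose number is at most $400z_g/\theta$.
- When the successor $\xi^+$ of an exit is reached, make the purchase for $\xi$.

This can be simulated by Dijkstra's algorithm. By Lemma 4.4, the copy on a live link is bought whenever its sponsor is reached. So every reached node has an access point whose rent to $r$ is at most the time elapsed since the start.

**Lemma 4.5** *With probability at least $1/2$, we can find in expected polynomial time deadlines with the following property. Every open node of class $\theta$ is reached with probability at most $3\theta$, and with probability at least $\theta$ if its deadline is finite.*

**Proof:** Start with no finite deadlines and $\tau=0$. In each round, simulate the current process $N$ times. For each open node with no deadline, find the first time by which it is reached in a $2\theta$ fraction of the runs. If no node has such a time, stop. Otherwise take the node with the earliest time, raise $\tau$ to that time if it is larger, and give the node deadline $\tau$.

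An empirical distribution function from $N$ samples differs anywhere from the true one by more than $\alpha$ with probability at most $2e^{-2N\alpha^2}$ [16]. So for polynomial $N$, with probability at least $1/2$, all errors in all rounds are at most $\theta_0/2$.

A deadline $\tau$ changes nothing up to time $\tau$, and deadlines are set in nondecreasing order. Whenever $\tau$ is raised, each node still without a deadline has been reached by time $\tau$ with probability at most $2\theta+\theta_0/2+\theta_0/2\le3\theta$. Here we allow for the estimation error and for one atom. The chosen node has probability at least $2\theta-\theta_0/2\ge\theta$. Nodes left at the end have total probability at most $2\theta+\theta_0/2$. ∎

Assume that the deadlines have this property. A link of a closed node preserves the class and strictly lowers the potential. Following such links therefore ends at an open or terminal node, and so every node of class $\theta$ is reached with probability at most $3\theta$.

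**Lemma 4.6** *For every multiple $\tau$ of $\gamma$, node $\nu$ is reached before time $\tau+\gamma$ with probability at least $\theta(\nu)F_\nu(\tau)$.*

**Proof:** We use induction on $\tau/\gamma$. The claim is trivial for $\tau<0$ and for terminal nodes. For a closed node it follows from the claim for its target. For an open node with deadline before $\tau+\gamma$, it follows from Lemma 4.5.

For any other open node, call a link $e$ *successful* if it is live and $\nu_e$ is reached before $\tau+\gamma-D_e$. One success suffices. Let $N_\nu$ count the successes.

Reveal the random number of a link only when its target is reached, breaking ties in a fixed order. Since delays are positive, this number is independent of everything revealed earlier. By induction,
$$\mathbb E N_\nu\ge\sum_e\bar\pi_e\,\theta(\nu_e)F_{\nu_e}(\tau-D_e)=2\theta(\nu)F_\nu(\tau).$$
Distinct links of $\nu$ use distinct random numbers. So, given the history up to the first success, the expected number of later successes is at most $\sum_e\bar\pi_e\le1$. Hence $\mathbb EN_\nu\le2\Pr[N_\nu\ge1]$, and the claim follows. ∎

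**Proof of Theorem 4.1:** Serve $v$ if the node $\nu=(v,0,y_v)$ is reached within time $2\Phi(\nu)$ of the start. Its access point is within 48 of $v$, so it is the location of $v$.

By Markov's inequality and Lemma 4.6, this happens with probability at least $y_v/2$. It happens with probability at most $3y_v$. No node of class 1 is open. So if $y_v=1$, then $\nu$ is always reached, within time $\Phi(\nu)$ of the start.

The expected rent paid by $v$ is at most
$$6w_vy_v\Phi(\nu)\le18M\,w_v\sum_\omega R(\kappa_0)y_v(\omega).$$
Whether a sponsor is reached does not depend on the numbers of the copies attached to it. Each copy of $g$ is therefore bought with probability at most $1200z_g$, at fixed cost at most $57\varphi(g)$. The purchase for an exit of class $\theta$ is made with probability at most $3\theta$, so (11) bounds the remaining fixed costs. The total is $O(Z)$. ∎

## 5 The algorithm and its analysis

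We first turn the sampling guarantee into a guarantee on profit within one ring.

**Theorem 5.1** *In expected polynomial time we can find a network of cost $O(\beta)$ that serves wells of ring $S$ whose total profit is at least the value of $\mathrm{LP}(S,\beta)$.*

**Proof:** Take an optimal solution, of value $k_S>0$, with at most $J$ itineraries per well. Let
$$V_1=\{v:y_v\ge1/8\},\qquad V_2=\{v:1/(2n)\le y_v<1/8\}.$$
For each $v\in V_1\cup V_2$, delete its itineraries of mass below $y_v/(2J)$. Rescale the rest to total mass 1 if $v\in V_1$, and to the least power of two that is at least $8y_v$ if $v\in V_2$. The scaling factors lie between 1 and 32. Drop the other wells and multiply $z$ by 32.

Apply Theorem 4.1 with $\mu=1/(4nJ)$. A sample has expected cost $O(\beta)$ and serves all of $V_1$. It serves each $v\in V_2$ with probability between $4y_v$ and $48y_v$. With constant probability, one sample gives a network of cost $O(\beta)$ for $V_1$.

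It remains to collect profit $k'=k_S-p(V_1)$ outside $V_1$, and we may assume $k'>0$. If some participating well outside $V_1$ has profit at least $k'$, connect it directly, at cost at most $10\cdot2^Sf(W)\le10\beta$.

Otherwise all those profits are below $k'$. We have $\sum_{v\notin V_1}p_vy_v\ge k'$, and the dropped wells contribute at most $k'/2$ to this sum. Draw another sample. Let $P$ and $W'$ be the profit and demand of its served wells in $V_2$, and let $\Gamma$ be its cost plus $\beta W'/W$. For an absolute constant $A$,
$$\mathbb EP\ge2k',\qquad P\le nk',\qquad\mathbb E\Gamma\le A\beta .$$
Outcomes with $P<k'$ contribute at most $k'$ to $\mathbb EP$. Outcomes with $P<k'\Gamma/(2A\beta)$ contribute at most $k'/2$. So with probability at least $1/(2n)$,
$$P\ge k'\qquad\text{and}\qquad\Gamma\le2A\beta P/k' .$$

Suppose this holds, and route these wells on a tree. Repeatedly take a lowest vertex $x$ whose subtree has remaining profit at least $k'$. Collect wells at $x$ and whole child subtrees until their profit first reaches $k'$, and remove them as a group. Each group has profit below $2k'$, and less than $k'$ is left over. So there are at least $P/(3k')$ groups.

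The groups use disjoint edges to reach their vertices $x$. If a group has demand $w$ and pays $I$ to reach $x$, the quantities $I+\beta w/W$ sum to at most $\Gamma$. Some group therefore has $I+\beta w/W\le6A\beta$.

Connect the vertex $x$ of this group directly to $r$. By Observation 2.2, the group's well $v$ nearest to $x$ satisfies $f(w)d(v,x)\le I$. The new edge thus costs at most
$$I+10\cdot2^Sf(w)\le I+10\beta(1+w/W)=O(\beta).$$
Add this group to the network for $V_1$.

The whole procedure succeeds with probability $\Omega(1/n)$. Its cost and profit can be checked, so we repeat it until it succeeds. ∎

The algorithm is now as follows. Let $B_0$ be $\sigma_1$ times the least positive distance, so that $B_0\le\mathrm{OPT}$. For $B=B_0,2B_0,4B_0,\dots$:

1. Solve $\mathrm{LP}(S,\beta)$ for every nonempty ring $S$ and every multiple $\beta\le2B$ of $B/n$.
2. By dynamic programming, choose one such budget for each ring, with total at most $2B$, to maximize the sum of the LP values.
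3. If this sum is at least $k$, apply Theorem 5.1 to each ring with its budget, and output the union of the networks.

**Proof of Theorem 1.1:** There are at most $n$ nonempty rings, and LP values do not decrease with the budget. Once $B\ge\sum_S\beta_S$, we may round the budgets of Theorem 3.3 up to multiples of $B/n$ and keep their total at most $2B$. So the algorithm stops with $B=O(\mathrm{OPT})$, after polynomially many doublings.

The rings are disjoint, so the output has profit at least $k$. Its cost is $O(B)$. Observation 2.1 converts it into a solution with the original cables, at a further constant factor. ∎

## 6 An online algorithm for growing quotas

**Theorem 6.1** *In the setting of Theorem 1.1, suppose that the graph, wells and cables are known, and that increasing attainable quotas arrive online. Purchased cables and chosen routes cannot be withdrawn. There is an algorithm, with expected polynomial time per request, that always meets the current quota at total cost $O(1)$ times the offline optimum for that quota.*

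**Proof:** Steps 1 and 2 do not depend on $k$. For each quota, find the value of $B$ at which the algorithm stops. Buy the network for that $B$, with its own cables, unless it has been bought already. Wells served earlier keep their routes. The values of $B$ used so far are distinct terms of a geometric sequence, and the largest is $O(\mathrm{OPT})$ for the current quota. ∎
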